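# Cascade-Free Platoons of Vehicles with Delayed Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a platoon can be designed so that a collision of one pair of vehicles never makes a collision of another pair more likely, at the same instant or later. We work in the steady state of the linear second-order consensus model, with undirected links, a common delay $\tau$, a position-to-velocity gain ratio $\beta$, and independent noises of equal magnitude. A sum rule shows that the distances of two non-adjacent pairs are either independent processes or positively correlated at some lag. It follows that a cascade-free graph consists of two weighted threshold graphs joined around a pivot vehicle. We give necessary and sufficient conditions on its weights: explicit eigenvalue intervals and one sign condition on two modes. For any $n\ge3$ vehicles, a cascade-free design exists if and only if $\beta\tau\le b^*\approx0.25006$, whereas a stable design exists whenever $\beta\tau<1$. For fixed $0<\beta\tau\le1/4$, the least number of links is quadratic in $n$, and we determine the leading constant.

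## I. Introduction

The feedback that holds a platoon together also couples its inter-vehicle distances. A collision in one place therefore changes the odds of a collision in another. Liu, Somarakis and Motee [1], building on [2]–[4], measure this effect by conditioning the steady-state distances on an observed collision. On a path graph, they find that the risk is greater near the collided pair. On the complete graph, the adjacent pairs become safer and the remaining pairs are unaffected.

The second observation suggests that a good communication graph could remove cascades altogether. However, the analysis in [1] compares distances at a single instant. So do the later studies of distributionally robust risk [5] and first-order consensus [6], while [7] treats one pair at a time. A delayed controller can overcorrect, so a pair that is protected now may be endangered a moment later. We therefore ask which platoons are free of cascades at every lag. To our knowledge, this question has not been studied.

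*Our Contributions:* Section V proves a sum rule for lagged covariances and determines exactly when a Laplacian mode has a nonnegative autocovariance. Section VI characterizes the cascade-free platoons among all connected weighted graphs. In particular, the first and last vehicles must communicate directly. Section VII gives the sharp delay threshold and, for $\beta\tau\le1/4$, the asymptotically least number of links. Section VIII applies the results to the examples of [1]. Proofs are in the Appendix.

Several ingredients have precedents. Sign conditions on deterministic responses are used for collision avoidance under the name of external positivity [8]. Our sum rule is modeled on the classical integral constraints that a zero imposes on a time response [9]. Weighted threshold graphs are known to share a Laplacian eigenbasis [10], [11]; here that structure is forced by a probabilistic requirement. To locate characteristic roots, we use D-decomposition [12] and an integral factorization of the kind found in [13].

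## II. Preliminaries

Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$, let $\mathbf 1$ be their sum, and put $\tilde{\mathbf e}_i=\mathbf e_{i+1}-\mathbf e_i$. Graphs are connected and undirected, with weights $k_{ij}\ge0$. A *link* is a pair of nodes with positive weight. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $\mathbf q_k$. The imaginary unit is $\mathrm i$. A function has *one sign* on a set if it is nonnegative throughout that set or nonpositive throughout it.

We use Landau's theorem [14, Ch. II, §5]: *if a continuous real function has one sign for all large $t$, and its Laplace integral has a finite abscissa of convergence $s_0$, then the real point $s_0$ is a singularity of the transform.*

## III. Problem Statement

Consider $n\ge3$ vehicles on a line, with vehicle $n$ in front. As in [1], their positions and velocities obey

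$$
d\mathbf x_t=\mathbf v_t\,dt,\qquad d\mathbf v_t=-L\mathbf v_{t-\tau}\,dt-\beta L(\mathbf x_{t-\tau}-\mathbf r)\,dt+g\,d\boldsymbol\xi_t. \tag{1}
$$

Here $\mathbf r=[r,2r,\dots,nr]^T$, the constants $r,\beta,\tau,g$ are positive, and $\boldsymbol\xi_t$ is a standard Brownian motion in $\mathbb R^n$. We write $b=\beta\tau$.

Let $\bar d_i(t)$ be the stationary version of the distance $\tilde{\mathbf e}_i^T\mathbf x_t$. Pair $i$ is in collision when $\bar d_i(t)<0$. We call a stable platoon **cascade-free** if

$$
\mathbb P\{\bar d_j(t)<0\mid \bar d_i(0)<0\}\le\mathbb P\{\bar d_j(t)<0\}\qquad\text{for all } i\ne j,\ t\ge0 .
$$

As in [1], a cascade is a statistical dependence within (1), and impact mechanics are not modeled. The *problem* is to find the cascade-free graphs, the delays for which they exist, and the number of links they need.

## IV. Preliminary Results

### A. Stability and Steady-State Statistics

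The mode with eigenvalue $\lambda>0$ has the characteristic function

$$
\chi_\lambda(s)=s^2+\lambda(s+\beta)e^{-s\tau}.
$$

By [2], all its zeros have negative real part if and only if $b<1$ and $\lambda\tau<\ell_c(b)$. Here $\ell_c(b)=u\sin u$, where $u\in(0,\pi/2)$ solves $u\cot u=b$. We call such a $\lambda$ *stable*, and we assume throughout that $\lambda_2,\dots,\lambda_n$ are stable.

Let $h_\lambda$ be the impulse response of $1/\chi_\lambda$, and put $S_\lambda(s)=1/(\chi_\lambda(s)\chi_\lambda(-s))$. Under unit noise, the mode has the autocovariance

$$
\varphi_\lambda(t)=\int_0^\infty h_\lambda(u)h_\lambda(u+|t|)\,du=\frac1{2\pi}\int_{\mathbb R}e^{\mathrm i\omega t}S_\lambda(\mathrm i\omega)\,d\omega. \tag{2}
$$

The modes are independent. The distances therefore form a Gaussian process with mean $r$ and covariances

$$
\sigma_{ij}(t):=\operatorname{Cov}\big(\bar d_i(0),\bar d_j(t)\big)=g^2\sum_{k=2}^n(\tilde{\mathbf e}_i^T\mathbf q_k)(\tilde{\mathbf e}_j^T\mathbf q_k)\,\varphi_{\lambda_k}(t). \tag{3}
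$$

At $t=0$, this is the covariance matrix of [1].

### B. Risk Measures

Fix $\varepsilon\in(0,1)$. The Average Value-at-Risk $\mathfrak A^j_\varepsilon$ is the mean of $\bar d_j$ below its $\varepsilon$-quantile, so larger values are safer. Let $\mathfrak A^{i,j}_\varepsilon(t)$ be the same quantity for $\bar d_j(t)$ conditioned on $\bar d_i(0)=0$.

**Lemma 1.** *The following are equivalent.*

1. *The platoon is cascade-free.*
2. *$\sigma_{ij}(t)\le0$ for all $i\ne j$ and all $t$.*
3. *$\mathfrak A^{i,j}_\varepsilon(t)\ge\mathfrak A^j_\varepsilon$ for all $i\ne j$ and all $t\geq 0$.*
4. *For any compact time intervals $T_i$, the events $B_i=\{\min_{T_i}\bar d_i<0\}$ satisfy $\mathbb P(B_j\mid\bigcap_{i\in I}B_i)\le\mathbb P(B_j)$ whenever $j\notin I$.*

The definition thus agrees with the risk measure of [1], and it covers multiple collisions over a whole trip. If $N$ pairs of a cascade-free platoon collide during a trip, item 4 and a union bound give $\mathbb P\{N\ge k\}\le(\mathbb EN)^k/k!$.

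## V. Cascading Collisions at Positive Lags

### A. A Sum Rule

For an even function $\sigma$, define

$$
\mathcal M[\sigma]=\frac4\beta\,\sigma(\tau)+\int_0^\infty e^{\beta t}\Big[\sigma(t-\tau)+(5+2\beta t)\,\sigma(t+\tau)\Big]dt .
$$

This functional weights every lag positively and does not involve the graph.

**Theorem 1.** *Suppose that the platoon (1) is stable.*

*(a) If $\sigma_{ij}$ has one sign for all large $t$, then $\mathcal M[\sigma_{ij}]$ converges absolutely and*

$$
\mathcal M[\sigma_{ij}]=g^2\beta^{-4}e^{\beta\tau}\;\tilde{\mathbf e}_i^T\tilde{\mathbf e}_j . \tag{4}
$$

*(b) If $|i-j|\ge2$, then $\sigma_{ij}$ either vanishes identically or takes both signs.*

*(c) Fix $\beta$, $\tau$ and a compact set $K$ of stable eigenvalues. For each $\delta_1>0$ there is $\delta_2>0$ with the following property. For every $n$, every graph with $\lambda_2,\dots,\lambda_n\in K$, and all $|i-j|\ge2$,*

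$$
\inf_t\sigma_{ij}(t)\le-\delta_1g^2\quad\Longrightarrow\quad\sup_t\sigma_{ij}(t)\ge\delta_2g^2 .
$$

A collision can therefore give lasting protection only to the adjacent pairs. If it protects any other pair at one lag, it endangers that pair at another. By (c), lengthening the platoon cannot dilute this effect while the spectrum stays in $K$.

### B. Modes with Nonnegative Autocovariance

For $0\le\theta\le\pi/4$, put

$$
\bar\alpha(\theta)=\frac{\theta}{\sin\theta}\,(2\cos\theta-\sqrt2),\qquad \bar\mu(\theta)=\frac{2\theta}{\sin\theta}\,(\sqrt2-\cos\theta).
$$

The function $\bar\alpha$ decreases from $\alpha_0=2-\sqrt2$ to $0$, and $\bar\mu$ increases from $2\sqrt2-2$ to $\pi/2$. Define

$$
b_-(\alpha)=\frac{\alpha(1-\alpha)}{2-\alpha},\qquad b_+\big(\bar\alpha(\theta)\big)=\bar\alpha(\theta)-\frac{\bar\alpha(\theta)^2}{\bar\mu(\theta)},
$$

$$
\mathcal I(b)=\Big\{\frac{\alpha^2e^{-\alpha}}{\alpha-b}\ :\ 0<\alpha\le\alpha_0,\ \ b_-(\alpha)\le b\le b_+(\alpha)\Big\}.
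$$

The maximum of $b_+$ is

$$
b^*=\max_{0\le\theta\le\pi/4}\ \frac{\theta\,(2\cos\theta-\sqrt2)(3\sqrt2-4\cos\theta)}{2\sin\theta\,(\sqrt2-\cos\theta)}\approx0.25006 , \tag{5}
$$

attained near $\theta=0.43$.

**Theorem 2.** *The set $\mathcal I(b)$ is empty for $b>b^*$. For $0<b\le b^*$, it is a nonempty interval $[\ell_-,\ell_+]\subset(0,\ell_c(b))$. For a stable $\lambda$, the following are equivalent.*

1. *$\varphi_\lambda(t)\ge0$ for all $t$.*
2. *Some zero of $\chi_\lambda$ with maximal real part is real.*
3. *$\lambda\tau\in\mathcal I(\beta\tau)$.*

*As $b\to0$, one has $\ell_-\sim4b$ and $\ell_+\to\pi/2$.*

The rightmost zero normally controls only the behavior for large $t$. Here it decides the sign at every lag, even when a complex pair has the same real part.

## VI. Cascade-Free Graph Topologies

Call a graph **nested with pivot** $p\in\{2,\dots,n-1\}$ if there are nonnegative numbers $w_-,w_0,w_+$ and $w_m$ ($1<m<n$, $m\ne p$) such that, for $i<j$,

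$$
k_{ij}=\begin{cases}w_j,&j<p,\\ w_-,&j=p,\\ w_0,&i<p<j,\\ w_+,&i=p,\\ w_i,&i>p.\end{cases} \tag{6}
$$

On each side of the pivot, a link's weight depends only on its endpoint nearer to the pivot. Each side is thus a weighted threshold graph in the sense of [10]. For $1<m<n$, set

$$
\eta_m=\begin{cases}
mw_m+\sum_{m<l<p}w_l+w_-+(n-p)w_0,&m<p,\\
pw_-+(n-p+1)w_+-w_0,&m=p,\\
(n-m+1)w_m+\sum_{p<l<m}w_l+w_++(p-1)w_0,&m>p.
\end{cases}
$$

The nonzero Laplacian eigenvalues are the $\eta_m$ with $m\ne p$, together with the eigenvalues $\lambda',\lambda''$ of

$$
H=\begin{bmatrix}pw_-+(n-p)w_0&(n-p)(w_0-w_+)\\ (p-1)(w_0-w_-)&(n-p+1)w_++(p-1)w_0\end{bmatrix}.
$$

Define $\vartheta\in\mathbb R$ by $\vartheta\lambda'+(1-\vartheta)\lambda''=\eta_p$, taking $\vartheta=1$ if $\lambda'=\lambda''$.

**Theorem 3.** *Suppose that the platoon (1) is stable. The processes $\bar d_i$ and $\bar d_j$ are independent for all $|i-j|\ge2$ if and only if the graph is nested. The platoon is cascade-free if and only if the graph is nested with a pivot $p$ such that*

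$$
\tau\eta_m\in\mathcal I(\beta\tau)\qquad\text{for all }m\ne p, \tag{7}
$$

$$
\vartheta\varphi_{\lambda'}(t)+(1-\vartheta)\varphi_{\lambda''}(t)\ge0\qquad\text{for all }t. \tag{8}
$$

*If $w_0\in\{w_-,w_+\}$, then (8) is equivalent to $\tau\eta_p\in\mathcal I(\beta\tau)$.*

Although the property is defined by inequalities, it confines the $\binom n2$ weights to finitely many subspaces of dimension $n$.

**Corollary 1.** *In every cascade-free platoon, the first and last vehicles are linked, and $k_{1n}\ge\lambda_2/(2n)$.*

If all links have the same weight, Corollary 1 and connectivity force $w_0\in\{w_-,w_+\}$. In that case the characterization involves interval conditions only.

## VII. Time-Delay Induced Fundamental Limits

### A. The Largest Admissible Delay

**Theorem 4.** *For every $n\ge3$, a cascade-free graph exists if and only if $\beta\tau\le b^*$. If $b^*<\beta\tau<1$, then in every stable platoon each $\sigma_{i,i+1}$ changes sign infinitely often.*

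At fixed $\beta$, avoiding cascades thus allows about a quarter of the delay that stability allows. The threshold cannot be seen at lag zero, where the uniformly weighted complete graph has $\sigma_{ij}(0)\le0$ for $i\ne j$ throughout its stability region.

### B. The Least Number of Links

For $0<b\le b^*$, put

$$
\zeta=\frac{\ell_-}{\min\{\ell_-+\ell_+,\ \ell_c\}} .
$$

**Theorem 5.** *Fix $0<\beta\tau\le1/4$. Then $\zeta<1/2$, and the least number of links in a cascade-free platoon of $n$ vehicles is*

$$
\zeta(1-\zeta)\,n^2+O(n). \tag{9}
$$

*A complete bipartite graph between a front group and a rear group attains (9). For $1/4<\beta\tau\le b^*$, (9) remains a lower bound after $\zeta$ is replaced by $\min\{\zeta,1/2\}$.*

By Theorem 2, the coefficient of $n^2$ is asymptotic to $8\beta\tau/\pi$ as $\beta\tau\to0$. At any fixed positive value of $\beta\tau$, a positive fraction of all possible links is needed.

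## VIII. Case Studies

Take the parameters of [1]: $n=20$, $\tau=0.04$ and $\beta=1$. The formulas above give $\mathcal I(0.04)\approx[0.147,1.457]$ and $\ell_c\approx1.544$. A mode has nonnegative autocovariance for $\lambda$ between about $3.69$ and $36.4$, and it is stable below about $38.6$.

*Complete Graph:* With unit weights, every nonzero eigenvalue is $20$. The platoon is cascade-free, so the observation in [1] extends to all lags at these parameters.

*Path and Cycle Graphs:* A path violates Corollary 1 for any weights. In a nested graph with $n\ge4$, either vehicles $1,2$ or vehicles $n-1,n$ have identical links to all other vehicles. This excludes every cycle-type graph of [1] that is not complete.

*Removing Links:* Deleting one link from the unit-weight complete graph destroys the nested form, unless the link is $(1,2)$ or $(19,20)$. Yet a suitable choice of 126 links can be deleted together. The unit-weight complete bipartite graph between the front 4 and the rear 16 vehicles has nonzero eigenvalues $4$, $16$ and $20$, and it is cascade-free. With weight $1.9$, two front vehicles and 36 links suffice.

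## IX. Conclusion and Discussion

In model (1), a cascade-free platoon must be nested, its delay cannot exceed $b^*/\beta$, and at fixed $\beta\tau$ it needs quadratically many links. These results concern the sign of the dependence between collisions. The probability of a first collision must be controlled separately, as in [2].

Three questions are left open: an explicit form of (8) when $w_0\notin\{w_-,w_+\}$, the exact link constant for $1/4<\beta\tau\le b^*$, and the case of unequal noise magnitudes, where the modes need not be independent.

## Appendix

**Proof of Lemma 1:** Let $\sigma_i^2=\sigma_{ii}(0)$ and $\rho=\sigma_{ij}(t)/(\sigma_i\sigma_j)$. A bivariate normal lower-quadrant probability is strictly increasing in $\rho$, and $\sigma_{ij}$ is even. Hence items 1 and 2 are equivalent.

For a normal variable, the Average Value-at-Risk is the mean minus $\kappa_\varepsilon$ standard deviations, with $\kappa_\varepsilon>0$. Therefore

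$$
\mathfrak A^{i,j}_\varepsilon(t)-\mathfrak A^j_\varepsilon=\sigma_j\Big[-\frac{r\rho}{\sigma_i}+\kappa_\varepsilon\big(1-\sqrt{1-\rho^2}\big)\Big].
$$

This is nonnegative for $\rho\le0$ and negative for small $\rho>0$. If $\rho$ is ever positive, it takes arbitrarily small positive values, because it is continuous in $t$ and tends to zero. Hence items 2 and 3 are equivalent.

Item 4 contains item 1. To derive item 4 from item 2, we use the standard Gaussian interpolation (cf. [15]). Let $X$ sample $\bar d_j$, and let $X'$ sample the $\bar d_i$ with $i\in I$, at finitely many times. For smooth bounded nonincreasing $F,G$ with bounded derivatives,

$$
\operatorname{Cov}\big(F(X),G(X')\big)=\int_0^1\sum_{k,l}\operatorname{Cov}(X_k,X'_l)\,\mathbb E_u[\partial_kF\,\partial_lG]\,du\le0 ,
$$

where $\mathbb E_u$ refers to the law with cross-covariances multiplied by $u$. Approximate the sampled versions of the indicators of $B_j$ and $\bigcap_IB_i$ by such functions. Then refine the time grids, using continuity of the paths. $\square$

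**Proof of Theorem 1:** Let $\nu$ be a finite signed measure on a compact set $K$ of stable eigenvalues. Suppose that $\sigma=\int\varphi_\lambda\,d\nu(\lambda)$ has one sign for large $t$. We prove that

$$
\mathcal M[\sigma]=\beta^{-4}e^{\beta\tau}\nu(K). \tag{10}
$$

The functions $\varphi_\lambda$ decay exponentially, uniformly on $K$. Their one-sided Laplace transforms $\Phi_\lambda$ satisfy

$$
\Phi_\lambda(s)=S_\lambda(s)-\Phi_\lambda(-s). \tag{11}
$$

This continues $\Phi_\lambda$ meromorphically, with poles exactly at the zeros of $\chi_\lambda$. Since $\chi_\lambda>0$ on $[-\beta,\infty)$, the function $\int\Phi_\lambda\,d\nu$ is analytic near that half-line. By Landau's theorem, the Laplace integral of $\sigma$ has abscissa of convergence strictly below $-\beta$. Thus $\mathcal M[\sigma]$ converges absolutely.

Next, invert the identity

$$
\frac1{\chi_\lambda(-s)}-\frac1{\chi_\lambda(s)}=\lambda\big[(s+\beta)e^{-s\tau}+(s-\beta)e^{s\tau}\big]S_\lambda(s)
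$$

along the imaginary axis. For $t>0$, this gives

$$
-h_\lambda(t)/\lambda=(\varphi_\lambda'+\beta\varphi_\lambda)(t-\tau)+(\varphi_\lambda'-\beta\varphi_\lambda)(t+\tau).
$$

Let $U$ and $V$ be the one-sided Laplace transforms of $\sigma(t-\tau)$ and $\sigma(t+\tau)$. Transform the last identity, multiply by $-s^2$, and integrate against $\nu$:

$$
\int\Big[\frac1\lambda-\frac{(s+\beta)e^{-s\tau}}{\chi_\lambda(s)}\Big]d\nu(\lambda)=s^2\big[2\sigma(\tau)-(s+\beta)U(s)-(s-\beta)V(s)\big].
$$

This holds for $s>0$, and by analytic continuation it holds near $s=-\beta$. Differentiate at that point. Because $\chi_\lambda(-\beta)=\beta^2$ for every $\lambda$, the left side gives $-\beta^{-2}e^{\beta\tau}\nu(K)$. The right side gives

$$
-4\beta\sigma(\tau)-\beta^2\big(U+5V-2\beta V'\big)(-\beta)=-\beta^2\mathcal M[\sigma].
$$

This proves (10).

By (3), $\sigma_{ij}/g^2$ corresponds to a measure of total mass $\tilde{\mathbf e}_i^T\tilde{\mathbf e}_j$ and total variation at most $2$. This proves (a). For $|i-j|\ge2$ the mass is zero. A continuous even function of one sign with $\mathcal M[\sigma]=0$ vanishes, which proves (b).

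If (c) fails, take counterexamples with $\delta_2\to0$ and a weak-* convergent subsequence of their measures. By (2), $\lambda\mapsto\varphi_\lambda$ is continuous in the supremum norm, so the normalized covariances converge uniformly. The limit is nonpositive, is not identically zero, and comes from a measure of mass zero. This contradicts (10). $\square$

The same transform argument gives a fact used in the remaining proofs.

**Lemma 2.** *Let $\sigma=\sum c_\lambda\varphi_\lambda$ be a nonempty finite sum over distinct stable $\lambda$, with real $c_\lambda\ne0$. Then $\sigma\not\equiv0$. If $\sigma$ has one sign for large $t$, then one of these $\chi_\lambda$ has a real zero of maximal real part.*

**Proof of Lemma 2:** Each $\chi_\lambda$ has a real zero, since $\chi_\lambda(0)>0$ and $\chi_\lambda(s)\to-\infty$ as $s\to-\infty$. A common zero of two of them would satisfy both $s+\beta=0$ and $s^2=0$, which is impossible. By (11), the poles of the transform of $\sigma$ are therefore exactly the zeros of these $\chi_\lambda$. In particular, $\sigma\not\equiv0$.

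The abscissa of convergence is at least the real part of every pole. If $\sigma$ eventually has one sign, Landau's theorem shows that the abscissa is itself a pole. $\square$

**Proof of Theorem 2:** Rescale time so that $\tau=1$, and write $\chi(s)=s^2+\ell(s+b)e^{-s}$. We drop the subscript $\lambda$. Lemma 2 shows that item 1 implies item 2. Steps 1 and 2 below show that items 2 and 3 are equivalent and describe $\mathcal I(b)$. Steps 3–6 show that item 3 implies item 1.

*Step 1: Three principal zeros.* Let $\ell>0$ and $0\le b<1$. A nonreal zero satisfies

$$
s-b+\frac{b^2}{s+b}=-\ell e^{-s}.
$$

For $\pi\le\operatorname{Im}s\le2\pi$, the imaginary part is positive on the left and nonpositive on the right. Hence there is no zero in that band. The zeros with $|\operatorname{Im}s|<\pi$ are bounded locally uniformly in $(\ell,b)$, so their number, with multiplicity, is constant.

For $b=0$ and $\ell<1/e$, there are three simple real zeros. There is no other zero in the strip, since one with imaginary part $\omega\in(0,\pi)$ would require $\ell=(\omega/\sin\omega)e^{-\omega\cot\omega}>1/e$. Thus the strip always contains three zeros, which we call *principal*.

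*Step 2: When a real zero is rightmost.* Parametrize by a real zero $-\alpha$, with $0<b<\min\{\alpha,1\}$. Put $\mu=\ell e^\alpha=\alpha^2/(\alpha-b)$ and

$$
X(z)=\chi(z-\alpha)=(z-\alpha)^2+(\mu z-\alpha^2)e^{-z}.
$$

Let $N_+$ count the principal zeros with $\operatorname{Re}z>0$. This count is locally constant except where $X'(0)=0$, or where $X(2\mathrm i\theta)=0$ for some $0<\theta<\pi/2$.

The derivative $X'(0)=\mu-2\alpha+\alpha^2$ has the sign of $b-b_-(\alpha)$ for $\alpha<1$, and it is positive for $\alpha\ge1$. The equation $X(2\mathrm i\theta)=0$ is equivalent to

$$
2(\mathrm i\theta-\alpha)e^{\mathrm i\theta}+\mu e^{-\mathrm i\theta}+\alpha^2\frac{\sin\theta}\theta=0 .
$$

Its imaginary part gives $\mu=2\theta\cot\theta-2\alpha$. Its real part then gives $(\alpha\sin\theta/\theta-2\cos\theta)^2=2$. Positivity of $\alpha$ and $\mu$ leaves only $(\alpha,\mu)=(\bar\alpha(\theta),\bar\mu(\theta))$ with $\theta<\pi/4$. This is the curve $b=b_+(\alpha)$.

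The two curves meet at $\alpha_0$. For $0<\alpha<\alpha_0$ we have $b_+>b_-$, because $\bar\mu>2\sqrt2-2>2\alpha-\alpha^2$. The curves divide the parameter domain into three connected regions.

- Below $b_-$, we have $X'(0)<0$, so $X$ has a positive zero. The same conclusion holds on $b_-$ for $\alpha>\alpha_0$, where $X''(0)=2-4\alpha+\alpha^2<0$.
- The outer region contains the points with $\alpha=2$ and $b$ small. There $\chi$ has a zero near $s=0$, so $N_+>0$ throughout this region.
- On $b_-$ with $\alpha<\alpha_0$, we have $X''(0)>0$, so $z=0$ is a double zero and the third principal zero is negative. A small increase of $b$ makes $X'(0)>0$ and moves the second zero to the left. Thus $N_+=0$ between the curves, and by continuity on the boundary of that region.

Hence $N_+=0$ exactly on

$$
\mathcal R=\{(\alpha,b):0<\alpha\le\alpha_0,\ b_-(\alpha)\le b\le b_+(\alpha)\}.
$$

On $\mathcal R$, we have

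$$
\ell<\mu\le\pi/2,\qquad \alpha^2/2\le b_-(\alpha)\le b\le\mu/4<0.4. \tag{12}
$$

Put $Y=3\pi/2$. For $\operatorname{Re}s\ge-\alpha$ and $|s|\ge Y$, (12) gives

$$
|\chi(s)|\ge|s|^2-\mu(|s|+b)\ge0.63\,|s|^2. \tag{13}
$$

The non-principal zeros therefore lie to the left of $-\alpha$. This proves that items 2 and 3 are equivalent and that every point of $\mathcal I(b)$ is stable.

To see that $\mathcal I(b)$ is an interval, put $c=\cos\theta$. Up to a constant factor, the function in (5) is

$$
G(c)\cdot\Big(c-\frac1{\sqrt2}\Big)\cdot\frac{3\sqrt2/4-c}{\sqrt2-c},\qquad G(c)=\frac{\theta}{\sin\theta}=\int_0^\infty\frac{du}{\cosh u+c}.
$$

We have $(\log G)''\le G''/G\le2/(1+c)^2<1$. The logarithm of the second factor has second derivative below $-1$, and the third factor is log-concave. Thus $b_+$ is unimodal.

Since $b_-$ increases on $(0,\alpha_0]$, each section of $\mathcal R$ at fixed $b$ is a compact interval. Since $\mathcal R$ is connected, the section is nonempty exactly for $0<b\le b^*$. Along it, $d\log\ell/d\alpha=-X'(0)/\alpha^2\le0$. So $\ell_+$ is attained at the left endpoint, which lies on $b_+$, and

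$$
\ell_+=\bar\mu e^{-\bar\alpha}\ge(2\sqrt2-2)e^{-\alpha_0}>0.46. \tag{14}
$$

As $b\to0$, the left endpoint tends to $0$, which gives $\ell_+\to\pi/2$. The right endpoint lies on $b_-$ with $\alpha\sim2b$, which gives $\ell_-\sim4b$.

*Step 3: Real principal zeros.* From now on, $(\alpha,b)\in\mathcal R$. Suppose that $\chi$ has real zeros $-\alpha_1>-\alpha_2$. Direct integration, using $\alpha_k^2=\ell(\alpha_k-b)e^{\alpha_k}$, gives

$$
\chi(s)=(s+\alpha_1)(s+\alpha_2)\Big(1-\int_0^1e^{-su}\psi(u)\,du\Big),\qquad \psi(u)=\frac{\alpha_2^2e^{-\alpha_2u}-\alpha_1^2e^{-\alpha_1u}}{\alpha_2-\alpha_1}.
$$

Since $\alpha_k^2e^{-\alpha_ku}=\ell(\alpha_k-b)e^{\alpha_k(1-u)}$, we have $\psi>0$ on $[0,1]$. Expanding $1/\chi$ as a geometric series shows that $h\ge0$, and hence $\varphi\ge0$.

A triple zero occurs only at the corner $\alpha=\alpha_0$ of $\mathcal R$, which follows from the other cases by continuity. It remains to treat principal zeros $-\alpha$ and $-\gamma\pm\mathrm i\omega$, with $\gamma\ge\alpha$ and $\omega>0$. Put $R=\gamma^2+\omega^2$.

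*Step 4: Three estimates.* We claim that

$$
\ell\ge1/e,\qquad R\ge\ell^2,\qquad \varphi(0)\ge\frac1{2\alpha\ell^2}>1. \tag{15}
$$

The only real zero is $-\alpha$, so $x^2\le\ell(x-b)e^x$ for $x\ge\alpha$. Taking $x=1$ gives the first claim.

Now take $x=\gamma$, square the inequality, and subtract it from the identity $R^2=\ell^2e^{2\gamma}((\gamma-b)^2+\omega^2)$. This gives $R\ge\ell^2e^{2\gamma}-\gamma^2$. If $\gamma\ge\ell$, the second claim is immediate. Otherwise it suffices to show that $\gamma^2/(e^{2\gamma}-1)\le\ell^2$. For $\gamma\ge0.35$, the denominator exceeds $1$. For $\gamma<0.35$, the quotient is at most $\gamma/(2+2\gamma)<0.13<e^{-2}$.

For the third claim, (12) gives $b\ge\alpha\tanh(\alpha/2)$, so

$$
\chi(\alpha)=\chi(\alpha)-\chi(-\alpha)=2\ell(\alpha\cosh\alpha-b\sinh\alpha)\le2\ell\alpha .
$$

Cauchy–Schwarz applied to $1/\chi(\alpha)=\int_0^\infty e^{-\alpha t}h(t)\,dt$ gives $\varphi(0)\ge2\alpha/\chi(\alpha)^2\ge1/(2\alpha\ell^2)$. Finally, $2\alpha\ell^2=2\alpha e^{-2\alpha}\mu^2\le\pi^2/(4e)<1$.

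*Step 5: The non-principal zeros contribute little.* Expanding $\chi(s)\chi(-s)$ gives

$$
\frac1{s^3S(s)}=s-2\ell\sinh s+\frac{2\ell b\cosh s}{s}-\frac{\ell^2}s+\frac{\ell^2b^2}{s^3}.
$$

On the line $s=x+\mathrm iY$, we have $\sinh s=-\mathrm i\cosh x$. The third term has modulus at most $0.2\,\ell\cosh x$, and the sum of the last two terms has nonnegative imaginary part. Hence $|s^3S(s)|\le(Y+1.8\,\ell\cosh x)^{-1}$ on this line. Put

$$
Z(\ell)=\frac1{2\pi}\int_{\mathbb R}\frac{dx}{Y+1.8\,\ell\cosh x}=\frac{\operatorname{arcosh}\big(Y/(1.8\,\ell)\big)}{\pi\sqrt{Y^2-(1.8\,\ell)^2}} .
$$

This function decreases, with $Z(1/e)<0.181$ and $Z(1)<0.119$.

Let $\phi(t)$ be the sum of the residues of $e^{st}S(s)$ at the three principal zeros, and let $m_k=\phi^{(k)}(0)$. For odd $k$, the function $s^kS(s)$ has equal residues at opposite poles. It also decays exponentially at both ends of the strip $|\operatorname{Im}s|\le Y$. Integrating around that strip gives

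$$
|m_3|\le Z,\qquad|m_1|\le Z/Y^2<0.0082. \tag{16}
$$

For $t\ge0$, move the contour in (2) to the path from $-\infty+\mathrm iY$ to $-\alpha+\mathrm iY$ to $-\alpha+\mathrm i\infty$, together with its mirror image. By Step 1 and (13), only the principal zeros are crossed. Applying (13) to both $\chi(s)$ and $\chi(-s)$ on the vertical rays gives

$$
e^{\alpha t}|\varphi(t)-\phi(t)|\le\frac Z{Y^3}+\frac1{3\pi(0.63)^2Y^3}<0.005. \tag{17}
$$

Together with (15), this yields

$$
m_0\ge0.995,\qquad 2\alpha Rm_0\ge2\alpha\ell^2m_0\ge0.995. \tag{18}
$$

*Step 6: An energy bound.* There is a constant $J$ such that $\phi''+2\gamma\phi'+R\phi=Je^{-\alpha t}$. Evaluate this identity and its derivative at $0$, and eliminate $m_2$:

$$
(2\gamma+\alpha)J=2\gamma Rm_0+(4\gamma^2-R)m_1-m_3 .
$$

We have $|4\gamma^2-R|\le3R$. By (16), (18) and $\gamma\ge\alpha$,

$$
\frac{|(4\gamma^2-R)m_1-m_3|}{2\gamma Rm_0}\le\frac{Z(\ell)\,(1+3\ell^2/Y^2)}{0.995}<0.21 .
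$$

The last inequality follows by treating $1/e\le\ell\le1$ and $1\le\ell\le\pi/2$ separately. Hence $J\ge\frac23\cdot0.79\,Rm_0\ge0.526\,Rm_0$.

The function $y=e^{\alpha t}\phi$ solves

$$
y''+2(\gamma-\alpha)y'+\Omega^2y=J,\qquad\Omega^2=(\gamma-\alpha)^2+\omega^2\le R-\alpha^2 .
$$

Its energy $E=(y')^2+\Omega^2y^2-2Jy$ is nonincreasing. Since $y(0)=m_0$ and $y'(0)=\alpha m_0+m_1$, we obtain

$$
-2Jy(t)\le E(0)\le Rm_0^2+2\alpha m_0|m_1|+m_1^2-2Jm_0\le1.012\,Rm_0^2-2Jm_0 .
$$

The last step uses (16), (18) and $\alpha<0.586$. Thus $y(t)\ge m_0(1-1.012/1.052)>0.03$ for all $t\ge0$. By (17), $\varphi(t)>0$. $\square$

**Proof of Theorem 3:** For $1<m<n$, let $W_m\subset\mathbf 1^\perp$ consist of the vectors that are constant on $\{1,\dots,m-1\}$ and constant on $\{m+1,\dots,n\}$. This two-dimensional space is orthogonal to every $\tilde{\mathbf e}_j$ with $j\notin\{m-1,m\}$.

*Independence implies the nested form.* Suppose that $\sigma_{ij}\equiv0$ for all $|i-j|\ge2$. By Lemma 2, every spectral projector $\Pi$ of $L$ satisfies $\tilde{\mathbf e}_i^T\Pi\tilde{\mathbf e}_j=0$ for these indices.

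In each eigenspace with nonzero eigenvalue, apply Gram–Schmidt to the spanning list $\Pi\tilde{\mathbf e}_1,\dots,\Pi\tilde{\mathbf e}_{n-1}$. A vector produced at step $i$ is orthogonal to $\tilde{\mathbf e}_j$ for $j<i$ and for $j\ge i+2$, so it lies in some $W_m$. We obtain $n-1$ orthonormal eigenvectors distributed among $n-2$ spaces. Two of them therefore lie in the same $W_p$, and they span it.

Each remaining eigenvector is orthogonal to $W_p$. It thus vanishes at $p$ and sums to zero on each side of $p$. If it lies in $W_m$, it must be a multiple of

$$
\mathbf u_m=\sum_{i<m}(\mathbf e_i-\mathbf e_m)\quad(m<p),\qquad\text{or}\qquad\mathbf u_m=\sum_{i>m}(\mathbf e_i-\mathbf e_m)\quad(m>p).
$$

The off-diagonal entries of $\mathbf u_m\mathbf u_m^T$ have the pattern (6), with real parameters. So do those of $\mathbf q\mathbf q^T$ for $\mathbf q\in W_p$. The spectral decomposition of $L$ now shows that the graph is nested.

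*The nested form implies independence.* Substituting (6) gives $L\mathbf u_m=\eta_m\mathbf u_m$ for $m\ne p$. These vectors are mutually orthogonal, and their orthogonal complement in $\mathbf 1^\perp$ is $W_p$. Thus $W_p$ is invariant. In the coordinates $(\tilde{\mathbf e}_{p-1}^T\mathbf q,\ \tilde{\mathbf e}_p^T\mathbf q)$, the matrix $L$ acts on $W_p$ as $H$. We have an eigenbasis in which each vector lies in some $W_m$, so (3) gives $\sigma_{ij}\equiv0$ for $|i-j|\ge2$.

*Adjacent pairs.* For $m\ne p$, only $\mathbf u_m$ contributes to $\sigma_{m-1,m}$. Only the two eigenvectors spanning $W_p$ contribute to $\sigma_{p-1,p}$. In each case the coefficients in (3) sum to $\tilde{\mathbf e}_{m-1}^T\tilde{\mathbf e}_m=-1$. Moreover, (6) gives $\tilde{\mathbf e}_{p-1}^TL\tilde{\mathbf e}_p=-\eta_p$. Hence

$$
\sigma_{m-1,m}=-g^2\varphi_{\eta_m}\quad(m\ne p),\qquad\sigma_{p-1,p}=-g^2\big[\vartheta\varphi_{\lambda'}+(1-\vartheta)\varphi_{\lambda''}\big].
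$$

By Lemma 1 and Theorem 1(b), a cascade-free platoon has $\sigma_{ij}\equiv0$ for $|i-j|\ge2$, so it is nested. For a nested graph, these formulas, Lemma 1 and Theorem 2 show that (7) and (8) are necessary and sufficient.

If $w_0\in\{w_-,w_+\}$, then $H$ is triangular with eigenvalues $\eta_p$ and $nw_0$. The function in (8) is then $\varphi_{\eta_p}$. $\square$

**Proof of Corollary 1:** We have $\int_{\mathbb R}\varphi_\lambda=S_\lambda(0)=(\lambda\beta)^{-2}$ and $\lambda'+\lambda''=\operatorname{Tr}H=\eta_p+nw_0$. Integrating (8) gives

$$
0\le\frac{\vartheta}{(\lambda')^2}+\frac{1-\vartheta}{(\lambda'')^2}=\frac{nw_0(\lambda'+\lambda'')-\lambda'\lambda''}{(\lambda'\lambda'')^2}.
$$

Thus $k_{1n}=w_0\ge\lambda'\lambda''/\big(n(\lambda'+\lambda'')\big)\ge\lambda_2/(2n)$. $\square$

**Proof of Theorem 4:** If $b\le b^*$, take the complete graph with a common weight $w$ such that $nw\tau\in\mathcal I(b)$. It is stable by Theorem 2 and cascade-free by Theorem 3.

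Conversely, the coefficients of $\sigma_{i,i+1}/g^2$ in (3) sum to $-1$, so they do not all cancel. If $\sigma_{i,i+1}$ has one sign for large $t$, Lemma 2 and Theorem 2 show that $\mathcal I(b)$ is nonempty. Hence $b\le b^*$. $\square$

**Proof of Theorem 5:** *Lower bound.* Take a cascade-free graph. It is nested, with $w_0>0$. Let $a$ be the largest $m$ with $1<m<p$ and $w_m=0$. Let $a'$ be the largest value of $n+1-m$ with $p<m<n$ and $w_m=0$. Set either number to $0$ if no such $m$ exists. Then $a+a'\le n$. Every missing link lies among the rear $a$ vehicles, lies among the front $a'$ vehicles, or meets the pivot.

Suppose that $a>0$. The total weight between $\{1,\dots,a\}$ and its complement is

$$
\sum_{j>a}ak_{1j}=a\eta_a\ge a\ell_-/\tau .
$$

We bound this weight from above in two ways. First, the Rayleigh quotient of the centered indicator of $\{1,\dots,a\}$ bounds it by $\lambda_na(n-a)/n$. Hence $a\le(1-\ell_-/\ell_c)n$.

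Second, for $j>a$ with $j\notin\{p,n\}$, the formula for $\eta_j$ gives $ak_{1j}\le\eta_j\le\ell_+/\tau$. For $j\in\{p,n\}$, we have $ak_{1j}\le L_{jj}\le\lambda_n<\pi/(2\tau)$. Hence $a\ell_-\le(n-a)\ell_++\pi$.

With (14), these two bounds give $a\le(1-\zeta)n+7$. By symmetry, the same bound holds for $a'$. Put $\bar\zeta=\min\{\zeta,1/2\}$. By convexity, the number of missing links is at most

$$
\tfrac12\big(a^2+(a')^2\big)+n\le\tfrac12\big((1-\bar\zeta)^2+\bar\zeta^2\big)n^2+O(n).
$$

At least $\bar\zeta(1-\bar\zeta)n^2-O(n)$ links are therefore present.

*The inequality $\zeta<1/2$.* At $\theta=0.425$, direct evaluation gives $b_+>0.25001$ and $\bar\mu e^{-\bar\alpha}<0.682$. Let $b\le1/4$. Then $b<b^*$, so the section of $\mathcal R$ at $b$ meets the interior of $\mathcal R$, and $\ell_-<\ell_+$.

If $b\le b_-(\alpha_0)$, the section contains a point of $b_-$, where $\ell=(2\alpha-\alpha^2)e^{-\alpha}<0.47$. Otherwise it contains a point of $b_+$ with $\theta\le0.425$, where $\ell<0.682$ because $\bar\mu e^{-\bar\alpha}$ increases with $\theta$. In both cases,

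$$
2\ell_-<1.364<1.37<\ell_c(1/4)\le\ell_c(b).
$$

Hence $\zeta<1/2$.

*Upper bound.* Let $a'=\lfloor\zeta n\rfloor+1$ and $a=n-a'$, so that $a\ge a'$ for large $n$. Join each of the rear $a$ vehicles to each of the front $a'$ vehicles with weight $w=\ell_-/(\tau a')$. This graph is nested with $p=a$ and $w_0=w_+=w$, and its other parameters are zero.

Its largest eigenvalue is $nw$, and

$$
\tau nw<\ell_-/\zeta=\min\{\ell_-+\ell_+,\ \ell_c\},
$$

so the platoon is stable. Each $\tau\eta_m$ equals either $\tau a'w=\ell_-$ or $\tau aw=\tau nw-\ell_-\in[\ell_-,\ell_+]$. By Theorem 3, the platoon is cascade-free. It has $aa'=\zeta(1-\zeta)n^2+O(n)$ links. $\square$
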